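\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\s}{\mathfrak{s}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wx}[2]{\widetilde x_{#1}^{\,#2}}
\newcommand{\sprod}[2]{\left\langle #1,#2\right\rangle}

\begin{document}

\title{Optimal bounds on the time to consensus in the Hegselmann-Krause model with finite speed of information propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the time to consensus in the Hegselmann-Krause model with finite propagation speed $\cc$, for positive, nonincreasing Lipschitz influence functions $\psi$ with $\sup_r r\psi(r)<\cc$. Let the observable part of the initial history have diameter at most $D$. The worst-case time to reach diameter $\eps\le D/2$ is at most $480$ times its value in the model without delay and, for four or more agents, at least a quarter of that value. This holds in every dimension and however close the agents' speeds are to $\cc$. If $r\psi(r)\to0$ at infinity and a mild growth condition holds, the ratio of the two times tends to $1$ as $D\to\infty$ with $\eps$ fixed. If $r\psi(r)$ has a positive limit, this fails for three agents in dimension at least two. The proofs use a convex barrier and a martingale that follows the signals backwards in time.
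\end{abstract}

\section{Introduction}\label{sec:Intro}
This paper concerns the speed of consensus formation in the Hegselmann-Krause model \cite{HK} when signals travel with a finite speed $\cc>0$, as proposed by Haskovec \cite{Has}. There are $N\ge2$ agents with positions $x_i(t)\in\R^d$, $i\in[N]:=\{1,\dots,N\}$. The signal from agent $j$ that reaches agent $i$ at time $t$ has age $\tau_{ij}(t)$, determined by
\begin{equation}\label{eq:tau}
 \cc\,\tau_{ij}(t)=|x_i(t)-x_j(t-\tau_{ij}(t))|.
\end{equation}
In particular, $\tau_{ii}=0$. With $\wx ji:=x_j(t-\tau_{ij}(t))$, the equations of motion are
\begin{equation}\label{eq:0}
 \dot x_i=\frac1{N-1}\sum_{j\ne i}\psi(|\wx ji-x_i|)\,(\wx ji-x_i),\qquad i\in[N],\quad t>0.
\end{equation}

Our standing assumptions are those of Haskovec and Rodriguez Cartabia \cite{HRC}. The influence function $\psi:[0,\infty)\to(0,1]$ is Lipschitz continuous and nonincreasing, $\psi(0)=1$, and
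\begin{equation}\label{cond:s}
 \s:=\sup_{r>0}f(r)<\cc,\qquad\text{where } f(r):=r\psi(r).
\end{equation}
On $(-\infty,0]$ the paths $x_i$ are prescribed and have Lipschitz constant less than $\cc$. By \cite{Has}, the system then has a unique global solution, and $|\dot x_i|\le\s$ for $t>0$.

Only a bounded part of the past affects the future. We measure it by
\[
 K(t):=\operatorname{conv}\{x_j(u):\ i,j\in[N],\ t-\tau_{ij}(t)\le u\le t\},\qquad D_x(t):=\operatorname{diam}K(t).
\]
The group diameter $d_x(t):=\max_{i,j}|x_i(t)-x_j(t)|$ is at most $D_x(t)$. If the initial paths are $v$-Lipschitz, then \eqref{eq:tau} gives $\tau_{ij}(0)\le d_x(0)/(\cc-v)$, so that $D_x(0)\le\frac{\cc+v}{\cc-v}\,d_x(0)$. For agents starting from rest, $D_x(0)=d_x(0)$.

\section{Time to consensus}\label{sec:Cons}
For fixed $\psi,N,d$ and $0<\eps<D$, define the \emph{worst-case consensus time}
\[
 T_\cc(\eps,D):=\inf\{T\ge0:\ d_x\le\eps\text{ on }[T,\infty)\text{ for every solution with }D_x(0)\le D\}.
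\]
Its counterpart without delay is explicit. In that case the standard diameter estimate (cf.\ \cite{MT}) reads $\dot d_x\le-\kappa f(d_x)$ with $\kappa:=N/(N-1)$, and equality holds when the agents occupy two points. The worst-case time is therefore
\[
 T_\infty(\eps,D)=\frac{I(\eps,D)}{\kappa},\qquad I(\eps,D):=\int_\eps^D\frac{\mathrm{d}r}{r\psi(r)}.
\]

For finite $\cc$, Haskovec \cite{Has} proved that $d_x(t)\to0$ if $d=1$, or if $\s/(\cc-\s)$ is small compared with the minimum of $\psi$ over the relevant distances. The main theorem of \cite{HRC}, which is the closest to our work, states that $d_x(t)\to0$ under the standing assumptions alone. For an initial datum of radius $R$, its proof yields a decay rate of order
\begin{equation}\label{oldrate}
 \frac{e^{-\tau}}{\tau}\min\Big\{e^{-2\tau},\ (1-e^{-\tau})\frac{\psi(2R)}{N-1}\Big\},\qquad\tau=\frac{2R}{\cc-\s}.
\end{equation}
The resulting bound on the consensus time is at least exponential in $R$, and it diverges as $N\to\infty$ or $\cc\downarrow\s$.

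Consensus under arbitrary bounded delays is known for very general networks \cite{PC,CCP}. Rates independent of $N$ are available for common or symmetric delays, see \cite{CP} and \cite[Remark 2.11]{CCP}; the delays \eqref{eq:tau} are in general not symmetric. The contraction obtained in \cite{CCP} is again exponentially small in the delay bound. So is the one in the recent paper \cite[Lemma 7]{HRC26} on the Cucker-Smale model with finite propagation speed.

Our first result removes all these losses without any additional assumption.

\begin{theorem}\label{thm:1}
Let the assumptions of Section \ref{sec:Intro} hold and let $0<\eps\le D/2$. Every solution with $D_x(0)\le D$ satisfies
\begin{equation}\label{upper}
 D_x(t)\le\eps\qquad\text{for all }t\ge240\,I(\eps,D).
\end{equation}
In particular, $d_x(t)\le2D\,e^{-\psi(D)t/240}$ for all $t\ge0$. If $N\ge4$, then
\begin{equation}\label{twosided}
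 \tfrac14\,T_\infty(\eps,D)\le T_\cc(\eps,D)\le480\,T_\infty(\eps,D).
\end{equation}
For $N\in\{2,3\}$, \eqref{twosided} holds with $1-\s/\cc$ in place of $\frac14$.
\end{theorem}

Thus, for $N\ge4$, the bound \eqref{upper} is optimal up to an absolute constant for each individual choice of $\psi,N,d,\cc,D,\eps$. The second result finds the exact constant for large initial diameters.

\begin{theorem}\label{thm:2}
Let the assumptions of Section \ref{sec:Intro} hold and fix $\eps>0$.
\begin{enumerate}
\item[(i)] Suppose that
\begin{equation}\label{cond:tail}
 f(D)\to0\quad\text{and}\quad D\log\frac1{f(D)}=o\big(I(1,D)\big)\qquad\text{as }D\to\infty.
\end{equation}
Then $T_\cc(\eps,D)/T_\infty(\eps,D)\to1$ as $D\to\infty$, uniformly in $N\ge2$, $d\ge1$ and $\cc>\s$.
\item[(ii)] Suppose that $f(r)\to\ell>0$ as $r\to\infty$, and let $N=3$, $d\ge2$. Then, for every $\cc>\s$,
\[
 \liminf_{D\to\infty}\ T_\cc(\eps,D)/T_\infty(\eps,D)>1.
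\]
\end{enumerate}
\end{theorem}

Condition \eqref{cond:tail} holds for exponential and Gaussian influence functions. For the usual family $\psi(r)=(1+r^2)^{-\beta}$, finiteness of $\s$ means $\beta\ge1/2$. If $\beta>1/2$, part (i) gives
\[
 T_\cc(\eps,D)\sim\frac{N-1}{N}\,\frac{D^{2\beta}}{2\beta}\qquad\text{as }D\to\infty,
\]
whereas \eqref{oldrate} gives only a bound exponential in $D$. By part (ii), this formula does not extend to $\beta=1/2$ in general. We have not optimized the constants in Theorem \ref{thm:1}, and we do not claim that the second condition in \eqref{cond:tail} is necessary.

The proof in \cite{HRC} uses \eqref{eq:tau} only to bound the delays. We use also that long delays come with weak interactions, since $\psi(\cc\tau_{ij})\tau_{ij}\le\s/\cc<1$, and that an agent moves during a delay by no more than the distance the signal covers. As a result, the errors caused by the delays are controlled by the dissipation of a strongly convex function.

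\section{Notation and preliminaries}\label{sec:Prel}
We write
\[
 \theta_{ij}:=t-\tau_{ij},\qquad r_{ij}:=|\wx ji-x_i|=\cc\tau_{ij},\qquad a_{ij}:=\frac{\psi(r_{ij})}{N-1},\qquad\bar x:=\frac1N\sum_{j=1}^Nx_j.
\]
These are continuous functions of $t\ge0$. From $|\wx ji-x_j|\le\cc\tau_{ij}$ and \eqref{cond:s} we get
\begin{equation}\label{basic}
 |x_i-x_j|\le2r_{ij},\qquad a_{ij}\tau_{ij}\le\frac1{N-1},\qquad\sum_{j\ne i}a_{ij}\le1.
\end{equation}
Given a solution, we define a linear operator on families $w=(w_i)_{i\in[N]}$ of functions of time by
\[
 (\cL w)_i(t):=\dot w_i(t)-\sum_{j\ne i}a_{ij}(t)\big(w_j(\theta_{ij}(t))-w_i(t)\big).
\]
Then \eqref{eq:0} reads $\cL x=0$. A solution shifted by $t_0>0$ is again a solution with admissible initial datum, so statements proved from time $0$ can be applied from any later time.

\begin{lemma}\label{lem:comp}
Let $0\le t_0<t_1$ and $J\subset[N]$. For $i\in J$, let $w_i:(-\infty,t_1]\to\R$ be Lipschitz on $[t_0,t_1]$, with $w_i(t_0)\le0$. Suppose that for each $i\in J$ and almost every $t\in(t_0,t_1)$ with $w_i(t)>0$,
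\[
 \dot w_i(t)\le\sum_{j\in J\setminus\{i\}}b_{ij}(t)\big(w_j(\theta_{ij}(t))-w_i(t)\big),\qquad 0\le b_{ij}\le a_{ij},
\]
and that $w_j(\theta_{ij}(t))\le0$ whenever $b_{ij}(t)>0$ and $\theta_{ij}(t)<t_0$. Then $w_i\le0$ on $[t_0,t_1]$ for all $i\in J$.
\end{lemma}

\begin{proof}
Let $W(t):=\max_{i\in J}\max_{[t_0,t]}w_i^+$. By \eqref{basic}, $\frac{\mathrm{d}}{\mathrm{d}t}w_i^+\le W$ almost everywhere. Hence $W(t)\le\int_{t_0}^tW$, and $W=0$ by Gr\"onwall's inequality.
\end{proof}

The next lemma is the analogue of \cite[Lemmas 3 and 6]{HRC26}, where a hull like $K(t)$ is used for Cucker-Smale velocities.

\begin{lemma}\label{lem:hull}
For $0\le t_0\le t$ we have $K(t)\subset K(t_0)$. In particular, $D_x$ is nonincreasing and $r_{ij}(t)\le D_x(t_0)$.
\end{lemma}

\begin{proof}
The number $\theta_{ij}(t)$ is the zero of $\theta\mapsto\cc(t-\theta)-|x_i(t)-x_j(\theta)|$. This expression is strictly decreasing in $\theta$ and increasing in $t$, so $\theta_{ij}$ is nondecreasing. Thus the points in the definition of $K(t)$ with $u<t_0$ lie in $K(t_0)$. For $y\in\R^d$, Lemma \ref{lem:comp} now applies to $w_i:=\sprod{x_i}{y}-\max_{K(t_0)}\sprod{\cdot}{y}$. Since $y$ is arbitrary, $x_i(u)\in K(t_0)$ also for $u\ge t_0$.
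\end{proof}

\section{Proof of Theorem \ref{thm:1}}\label{sec:Proof1}
The main step is the following estimate.

\begin{lemma}\label{lem:barrier}
Let $D_x(0)\le D$, $h>0$ and $\delta:=D_x(h+D/\cc)$. Then
\[
 h\,\delta^2\le160\int_\delta^D\frac{r}{\psi(r)}\dd r.
\]
\end{lemma}

\begin{proof}
For $x\in\R^d$ and $t\in\R$, define
\begin{align*}
 \rho(x)&:=\max_{y\in K(0)}|x-y|,& H(\xi)&:=\int_0^\xi\frac{\mathrm{d}u}{\psi(\sqrt u)},\\
 U(x)&:=H(\rho(x)^2),& Q(t,x)&:=\int_0^{t^+}|x-\bar x(u)|^2\dd u.
\end{align*}
The function $H$ is increasing and convex, because $\psi$ is positive and nonincreasing. Put $U_i(t):=U(x_i(t))$, $Q_i(t):=Q(t,x_i(t))$ and
\[
 \sigma_i^2:=\frac1{N-1}\sum_{j\ne i}r_{ij}^2.
\]
We claim that, for almost all $t>0$,
\begin{equation}\label{claims}
 (\cL U)_i\le-\sigma_i^2,\qquad(\cL Q)_i\le20\,\sigma_i^2.
\end{equation}

Fix a time $t>0$ at which the locally Lipschitz function $U_i$ is differentiable, and let $y\in K(0)$ be farthest from $x_i=x_i(t)$. For every $x\in\R^d$,
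\[
 \rho(x)^2\ge|x-y|^2=\rho(x_i)^2+2\sprod{x_i-y}{x-x_i}+|x-x_i|^2.
\]
With $q:=2(x_i-y)/\psi(\rho(x_i))$, convexity of $H$ therefore gives
\begin{equation}\label{strong}
 U(x)\ge U(x_i)+\sprod{q}{x-x_i}+\frac{|x-x_i|^2}{\psi(\rho(x_i))}.
\end{equation}
In particular, $u\mapsto U_i(u)-\sprod{q}{x_i(u)}$ is minimal at $u=t$, so $\dot U_i=\sprod{q}{\dot x_i}$. We insert \eqref{eq:0} and use \eqref{strong} with $x=\wx ji$ to obtain
\[
 (\cL U)_i\le-\frac1{N-1}\sum_{j\ne i}\frac{\psi(r_{ij})}{\psi(\rho(x_i))}\,r_{ij}^2.
\]
By Lemma \ref{lem:hull}, $\wx ji\in K(0)$. Hence $r_{ij}\le\rho(x_i)$, and the first claim follows.

For the second claim, convexity of $Q(t,\cdot)$ and \eqref{eq:0} give
\[
 (\cL Q)_i\le|x_i-\bar x(t)|^2+\sum_{j\ne i}a_{ij}\big(Q(t,\wx ji)-Q(\theta_{ij},\wx ji)\big).
\]
By \eqref{basic} and the Cauchy-Schwarz inequality, $|x_i-\bar x(t)|\le2\sigma_i$. Since $\bar x$ is $\cc$-Lipschitz, for $u\in[\theta_{ij},t]$ we have
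\[
 |\wx ji-\bar x(u)|\le r_{ij}+|x_i-\bar x(t)|+\cc\tau_{ij}\le2r_{ij}+2\sigma_i.
\]
Using \eqref{basic} once more,
\[
 (\cL Q)_i\le4\sigma_i^2+\sum_{j\ne i}a_{ij}\tau_{ij}\,(8r_{ij}^2+8\sigma_i^2)\le20\,\sigma_i^2,
\]
which completes the proof of \eqref{claims}.

Now set $w_i:=U_i+\frac1{20}Q_i-H(D^2)$. We have $\cL w\le0$. Moreover, $\rho\le D$ on $K(0)$, so $w$ is nonpositive at time $0$ and at all negative retarded times. Lemma \ref{lem:comp} yields $w_i\le0$ on $[0,\infty)$.

Let $z:=\frac1h\int_0^h\bar x(u)\dd u$. For $t\ge h$, Jensen's inequality gives $Q(t,x)\ge h|x-z|^2$. Hence, from time $h$ on, all agents lie in the convex set
\[
 C:=\Big\{x\in\R^d:\ U(x)+\frac h{20}|x-z|^2\le H(D^2)\Big\}.
\]
The delays are at most $D/\cc$, so $K(h+D/\cc)\subset C\cap K(0)$. Choose $x,x'\in K(h+D/\cc)$ at distance $\delta$, labelled so that $|x-z|\ge\delta/2$. Then $\rho(x)\ge\delta$, and
\[
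 \frac{h\delta^2}{80}\le H(D^2)-H(\delta^2)=\int_\delta^D\frac{2r}{\psi(r)}\dd r.\qedhere
\]
\end{proof}

The lower bounds come from two groups of agents approaching each other on a line.

\begin{lemma}\label{lem:lower}
Let $0<\eps\le L<D$ and $v:=\frac{\lceil N/2\rceil}{N-1}\sup_{r\ge L}f(r)$. Then
\[
 T_\cc(\eps,D)\ge(1-v/\cc)\,T_\infty(L,D).
\]
\end{lemma}

\begin{proof}
For $t\le0$, let $n_1=\lfloor N/2\rfloor$ and $n_2=\lceil N/2\rceil$ agents rest at two points at distance $D$. By uniqueness and symmetry, each group stays together and remains on the line through these points. Denote their coordinates by $y_1<y_2$, and consider the solution until $d_x=y_2-y_1$ first equals $L$.

Each group sees the other on the side where it actually is, as observed in \cite{Has}. Indeed, an observed position $\widetilde y_2\le y_1<y_2$ would mean that the second group had moved farther than its own signal. The same applies with the groups exchanged. If $r_1,r_2$ are the two observed distances, it follows that
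\[
 \dot y_1=\frac{n_2}{N-1}f(r_1),\qquad\dot y_2=-\frac{n_1}{N-1}f(r_2).
\]
The groups thus approach each other monotonically, which implies $r_k\ge d_x\ge L$. So their speeds are at most $v$, and $r_k\le d_x+vr_k/\cc$. Consequently
\[
 f(r_k)\le r_k\psi(d_x)\le\frac{f(d_x)}{1-v/\cc},\qquad\frac{\mathrm{d}}{\mathrm{d}t}I(d_x,D)\le\frac{\kappa}{1-v/\cc}.
\]
Hence $d_x(t)>L$ for all $t<(1-v/\cc)\,I(L,D)/\kappa$.
\end{proof}

We can now prove Theorem \ref{thm:1}. Let $\lambda\in[2^{-1/4},2^{-1/5}]$ and apply Lemma \ref{lem:barrier} with $h:=160\lambda^{-2}I(\lambda D,D)$. If we had $\delta>\lambda D$, then
\[
 h\delta^2>160\,D^2I(\lambda D,D)\ge160\int_{\delta}^D\frac r{\psi(r)}\dd r,
\]
contradicting the lemma. Therefore $D_x(h+D/\cc)\le\lambda D$. Since $f<\cc$, we have $I(\lambda D,D)\ge(1-\lambda)D/\cc$, and so
\[
 h+\frac D\cc\le\Big(160\sqrt2+\frac1{1-2^{-1/5}}\Big)I(\lambda D,D)\le240\,I(\lambda D,D).
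\]
Put $m:=\log_2(D/\eps)\ge1$, $n:=\lceil4m\rceil\le5m$ and $\lambda:=2^{-m/n}$. This $\lambda$ lies in the required range, and $\lambda^nD=\eps$. Applying the above step successively with $D,\lambda D,\dots,\lambda^{n-1}D$ and adding the times proves \eqref{upper}.

For the exponential bound, note that $I(\eps,D)\le\log(D/\eps)/\psi(D)$. If $De^{-\psi(D)t/240}\le D/2$, take this number as $\eps$ in \eqref{upper}. Otherwise the bound follows from $d_x\le D$.

The upper bound in \eqref{twosided} follows from $\kappa\le2$. The lower bounds follow from Lemma \ref{lem:lower} with $L=\eps$, because $\lceil N/2\rceil/(N-1)$ is at most $1$ for $N\ge2$ and at most $3/4$ for $N\ge4$. This proves Theorem \ref{thm:1}.

\section{Proof of Theorem \ref{thm:2}}\label{sec:Proof2}
If $f(r)\to0$, distant agents interact weakly. Nearby agents, however, may still move at speeds comparable to $\cc$. We show that this local motion neither carries agents far nor slows the system appreciably over long periods. In Lemmas \ref{lem:slow}--\ref{lem:step} we assume that $f(r)\to0$ as $r\to\infty$. The constants $C_\eta,t_\eta,D_\eta$ depend only on $\psi$ and $\eta$, and not on $N$, $d$, $\cc$ or the solution.

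The first lemma isolates a group of agents by a nearly empty shell, a device familiar from concentration-compactness arguments.

\begin{lemma}\label{lem:slow}
For every $\eta>0$ there is $C_\eta$ such that $|x_i(t)-x_i(0)|\le\eta t+C_\eta$ for all $t\ge0$ and $i\in[N]$.
\end{lemma}

\begin{proof}
Let $\delta:=\eta/3$. Choose $L>0$ with $f\le\delta$ on $[L,\infty)$, and an integer $n\ge2\s/\delta$. Define
\[
 R_0:=L,\qquad h_l:=(R_l+L)/\delta,\qquad R_{l+1}:=R_l+2\s h_l+2L.
\]
Fix $i$ and $t_0\ge0$, and put $z:=x_i(t_0)$. For some $l\in\{0,\dots,n-1\}$, the shell $R_l<|x-z|\le R_{l+1}$ contains at most $N/n$ agents at time $t_0$. Let $J:=\{j:|x_j(t_0)-z|\le R_l\}$.

Consider $j\in J$ on the interval $[t_0,t_0+h_l]$. An agent $k$ that starts beyond the shell satisfies $|x_j-x_k|>2L$ there, so $r_{jk}>L$ by \eqref{basic}. The terms with $r_{jk}>L$ contribute at most $\delta$ to $|\dot x_j|$. The agents that start in the shell contribute at most $2\s/n\le\delta$. Hence
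\[
 \dot x_j=\sum_{k\in J\setminus\{j\}}b_{jk}(\wx kj-x_j)+F_j,\qquad b_{jk}:=a_{jk}\mathbf 1_{\{r_{jk}\le L\}},\qquad|F_j|\le2\delta.
\]
For $j\in J$, set $w_j(t):=|x_j(t)-z|-R_l-L-2\delta(t-t_0)^+$. This function is nonpositive on $[t_0-L/\cc,t_0]$, and $b_{jk}>0$ implies $\tau_{jk}\le L/\cc$. Where $w_j>0$,
\[
 \dot w_j\le\sum_{k\in J\setminus\{j\}}b_{jk}\big(|\wx kj-z|-|x_j-z|\big)\le\sum_{k\in J\setminus\{j\}}b_{jk}\big(w_k(\theta_{jk})-w_j\big).
\]
Lemma \ref{lem:comp} gives $|x_i(t_0+h_l)-x_i(t_0)|\le R_l+L+2\delta h_l=\eta h_l$.

We concatenate such steps, starting at time $0$. Their lengths lie in $[h_0,h_{n-1}]$, so the claim holds with $C_\eta:=\s h_{n-1}$.
\end{proof}

To measure the slowdown, let $g$ be the solution of the linear delay equation
\begin{equation}\label{def:g}
 (\cL g)_i=1\quad\text{for }t>0,\qquad g_i=0\quad\text{for }t\le0.
\end{equation}
It exists by Picard iteration and is locally Lipschitz. Without delay we would have $g_i(t)=t$.

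We estimate $g$ by means of a backward jump process. Such a representation was used for flocking without delay by Cotil \cite{Cotil}; see also \cite{Atay} on the duality between Markov processes and consensus with delays. The use of a convex function to bound an occupation time is borrowed from Tanaka's formula.

\begin{lemma}\label{lem:clock}
We have $0\le g_i(t)\le t$ for $t\ge0$. For every $\eta>0$ there is $t_\eta$ such that $g_i(t)\ge(1-\eta)t$ for all $t\ge t_\eta$ and $i\in[N]$.
\end{lemma}

\begin{proof}
\emph{Step 1: the backward process.} Fix $t>0$ and $i$. Let $(\Theta_\xi,A_\xi)_{\xi\ge0}$ be the following right-continuous Markov process on $\R\times[N]$, started at $(t,i)$. Between jumps, $\Theta$ decreases at unit speed and $A$ is constant. From $(u,j)$ the process jumps to $(\theta_{jk}(u),k)$ at rate $a_{jk}(u)$, for each $k\ne j$. For $u\in[0,t]$ let
\[
 \zeta_u:=\inf\{\xi:\Theta_\xi\le u\}\le t-u,\qquad\pi_j(u):=\mathbb P(\Theta_{\zeta_u}=u,\ A_{\zeta_u}=j).
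\]
Then $\sum_j\pi_j(u)\le1$. We stop the process at $\zeta:=\zeta_0$.

The total jump rate is at most $1$, the process stays in a bounded set, and its generator is $-\cL$. Let $w$ be continuous on $(-\infty,t]$ and Lipschitz on $[0,t]$. By Dynkin's formula for piecewise deterministic processes \cite{Davis},
\[
 w_{A_\xi}(\Theta_\xi)+\int_0^\xi(\cL w)_{A_{\xi'}}(\Theta_{\xi'})\dd\xi',
\]
stopped at $\zeta$, is a martingale. Since $\Theta$ moves at unit speed between its finitely many jumps, taking expectations gives
\begin{equation}\label{dynkin}
 w_i(t)=\E\,w_{A_\zeta}(\Theta_\zeta)+\int_0^t\sum_j\pi_j(u)(\cL w)_j(u)\dd u.
\end{equation}
In particular, $g_i(t)=\int_0^t\sum_j\pi_j\dd u\in[0,t]$.

As $\cL x=0$, the position $Z_\xi:=x_{A_\xi}(\Theta_\xi)$ is a bounded martingale. Put $Y_u:=Z_{\zeta_u}$, so that $Y_t=x_i(t)$. By optional stopping, $\E[Y_{u'}\mid Y_u]=Y_u$ for $0\le u'\le u\le t$. Furthermore,
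\begin{equation}\label{YLip}
 \E|Y_{u'}-Y_u|\le2\s(u-u').
\end{equation}
Indeed, $\zeta_{u'}-\zeta_u\le u-u'$, the speed of $Z$ between jumps is at most $\s$, and the expected jump length per unit time is $\sum_ka_{jk}r_{jk}\le\s$.

\emph{Step 2: the martingale spreads sublinearly.} For $R>0$ let $\omega_R(z):=(R^2+|z|^2)^{1/2}$. This function is $1$-Lipschitz and its Hessian is bounded by $1/R$. Its first-order Taylor remainder over a distance $r$ is thus at most $r\min\{r/(2R),2\}$. For $w_j:=\omega_R(x_j-Y_t)$ we get
\[
 -(\cL w)_j\le\mu(R):=\sup_{r>0}f(r)\min\{r/(2R),2\}.
\]
Since $f$ is bounded and vanishes at infinity, $\mu(R)\to0$ as $R\to\infty$. With $R=\sqrt t$, formula \eqref{dynkin} yields
\begin{equation}\label{spread}
 \E|Y_0-Y_t|\le t\,\nu(t),\qquad\nu(t):=t^{-1/2}+\mu(\sqrt t)\to0\quad\text{as }t\to\infty.
\end{equation}

\emph{Step 3: jumps of intermediate length are rare.} Let $\delta:=\eta\s/2$ and choose $L>\delta$ with $f\le\delta$ on $[L,\infty)$. Since $f(r)\le r$, we have $f\le\delta$ outside $[\delta,L]$. At time $u\in[0,t]$, define
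\[
 \chi_{jk}:=\mathbf 1_{\{\delta\le r_{jk}\le L\}},\qquad m_k:=\sum_j\pi_j\chi_{jk},\qquad\bar m:=\frac1{N-1}\sum_km_k.
\]
We apply \eqref{dynkin} to
\[
 w_j(u):=G(u,x_j(u)),\qquad G(u,x):=\E\,\omega_1(x-Y_{u^+}).
\]
The function $G$ is smooth and convex in $x$. It is Lipschitz by \eqref{YLip}, and nonincreasing in $u$ by Jensen's inequality. Hence $\dot w_j\le\sprod{\nabla G(u,x_j)}{\dot x_j}$ almost everywhere, and $w_k(\theta_{jk})\ge G(u,\wx kj)$. Therefore
\[
 -(\cL w)_j\ge\sum_{k\ne j}a_{jk}\Big[G(u,\wx kj)-G(u,x_j)-\big\langle\nabla G(u,x_j),\wx kj-x_j\big\rangle\Big],
\]
and every bracket is nonnegative.

Suppose that $\chi_{jk}=1$. By \eqref{basic}, each $j'$ with $\chi_{j'k}=1$ satisfies $|x_{j'}-x_j|\le4L$. So, with probability at least $m_k$, the whole segment from $x_j$ to $\wx kj$ lies within distance $5L$ of $Y_u$. The Hessian of $\omega_1$ at $z$ is at least $(1+|z|^2)^{-3/2}$ times the identity. The corresponding bracket is thus at least $\frac12\delta^2(1+25L^2)^{-3/2}m_k$. With $\gamma:=\frac12\psi(L)\delta^2(1+25L^2)^{-3/2}$, the Cauchy-Schwarz inequality gives
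\[
 -\sum_j\pi_j(\cL w)_j\ge\frac\gamma{N-1}\sum_km_k^2\ge\frac\gamma2\,\bar m^2.
\]
Let $Y_0'$ be an independent copy of $Y_0$. Since $w_i(t)=1$, \eqref{dynkin} and \eqref{spread} imply
\[
 \frac\gamma2\int_0^t\bar m^2\dd u\le\E\,\omega_1(Y_0'-Y_0)-1\le\E|Y_0'-Y_0|\le2t\,\nu(t).
\]
It follows that $\int_0^t\bar m\dd u\le2t\sqrt{\nu(t)/\gamma}$.

\emph{Step 4: conclusion.} For $w_j(u):=u$ we have, because $\cc>\s$,
\[
 (\cL w)_j=1+\frac1{\cc(N-1)}\sum_{k\ne j}f(r_{jk})\le1+\frac\delta\s+\frac1{N-1}\sum_k\chi_{jk}.
\]
Since $\Theta_\zeta\le0$, formula \eqref{dynkin} gives
\[
 t\le g_i(t)+\frac{\eta t}2+2t\sqrt{\nu(t)/\gamma}.
\]
Both $\gamma$ and $\nu$ are determined by $\psi$ and $\eta$, and $\nu(t)\to0$. This proves the lemma.
\end{proof}

We can now recover the undelayed contraction. As in \cite{RC,HRC} we project onto a direction, and as in the undelayed diameter estimate we split off the part of the weights common to all agents.

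\begin{lemma}\label{lem:step}
For every $\eta\in(0,1/6)$ there is $D_\eta>0$ with the following property. If $D\ge D_\eta$, $D_x(0)\le D$ and $h:=D/(\eta\s)$, then $2\kappa\psi(D)h\le\eta$ and
\[
 D_x\big((1+2\eta)h\big)\le D-(1-5\eta)\,\kappa f(D)\,h.
\]
\end{lemma}

\begin{proof}
Put $p:=\kappa\psi(D)$, $t_0:=\eta h=D/\s$ and $t_1:=h+2t_0\le2h$. All delays are at most $t_0$. Let $g$ solve \eqref{def:g} with initial time $t_0$ in place of $0$. If $D$ is large enough, then for all $j$,
\begin{gather*}
 2ph\le\eta,\qquad|x_j(t)-x_j(0)|\le\eta D\quad\text{for }t\in[0,t_1],\\
 g_j(t)\ge(1-\eta)h\quad\text{for }t\ge t_0+h.
\end{gather*}
The first inequality holds since $2ph\le4f(D)/(\eta\s)$. The second follows from Lemma \ref{lem:slow} with $\eta^2\s/4$ in place of $\eta$, and the third from Lemma \ref{lem:clock}.

Fix a unit vector $y$ and define
\[
 M:=\max_{K(0)}\sprod{\cdot}{y},\qquad\lambda:=p\big(M-\sprod{\bar x(0)}{y}-2\eta D\big)\le pD.
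\]
We claim that
\begin{equation}\label{support}
 \sprod{x_i(t)}{y}\le M-(1-\eta)h\lambda\qquad\text{for }t\in[t_0+h,t_1],\ i\in[N].
\end{equation}
For $\lambda\le0$ this follows from Lemma \ref{lem:hull}. For $\lambda>0$, set $w_i:=\sprod{x_i}{y}+\lambda g_i-M$. Then $w_i\le0$ on $[0,t_0]$ and $(\cL w)_i=\lambda$ afterwards. For $t\in[t_0,t_1]$, all retarded times lie in $[0,t_1]$, where $\lambda g_j\le2phD\le\eta D$. Hence
\[
 \frac1N\sum_{j=1}^Nw_j(\theta_{ij})\le\sprod{\bar x(0)}{y}+2\eta D-M=-\frac\lambda p.
\]
The weights $b_{ij}:=a_{ij}-p/N$ are nonnegative because $r_{ij}\le D$. Recalling that $\theta_{ii}=t$, we obtain
\begin{align*}
 \dot w_i&=\lambda+\sum_{j\ne i}b_{ij}\big(w_j(\theta_{ij})-w_i\big)+\frac pN\sum_{j=1}^Nw_j(\theta_{ij})-pw_i\\
 &\le\sum_{j\ne i}b_{ij}\big(w_j(\theta_{ij})-w_i\big)-pw_i.
\end{align*}
By Lemma \ref{lem:comp}, $w_i\le0$ on $[t_0,t_1]$, which gives \eqref{support}.

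The time interval in \eqref{support} has length $t_0$, so the same bound holds on all of $K(t_1)$. We add the bounds for $y$ and $-y$. If $W\le D$ is the width of $K(0)$ in direction $y$, the width of $K(t_1)$ in this direction is at most
\[
 W-(1-\eta)ph\,(W-4\eta D)\le D-(1-\eta)(1-4\eta)phD\le D-(1-5\eta)phD,
\]
where we used $ph\le1$. The diameter is the largest width, so the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}(i)]
Fix $\eta\in(0,1/6)$, put $D_*:=\max\{D_\eta,2\eps\}$, and let $D\ge D_*$. Starting from $D_0:=D$, define
\[
 h_k:=\frac{D_k}{\eta\s},\qquad D_{k+1}:=D_k-(1-5\eta)\kappa f(D_k)h_k,
\]
until the first index $n$ with $D_n<D_*$. This index is finite, since $f$ has a positive minimum on $[D_*,D]$. By Lemma \ref{lem:step}, $D_{k+1}\ge D_k/2$, so $D_n\ge\eps$. Iterating that lemma and then applying Theorem \ref{thm:1}, we find
\begin{equation}\label{Tsum}
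 T_\cc(\eps,D)\le(1+2\eta)\sum_{k<n}h_k+240\,I(\eps,D_*).
\end{equation}

Let $l_k:=\log\big(\psi(D_{k+1})/\psi(D_k)\big)$. On $[D_{k+1},D_k]$ we have $f\le D_k\psi(D_{k+1})$, and therefore
\[
 \frac{I(D_{k+1},D_k)}{(1-5\eta)\kappa}\ge h_ke^{-l_k}\ge h_k-h_kl_k.
\]
Using $D_k\le2D_{k+1}$, integration by parts and $\psi(r)\le\s/r$, we get
\[
 \sum_{k<n}D_kl_k\le2\int_0^Dr\,(-\log\psi)'(r)\dd r=2\int_0^D\log\frac{\psi(r)}{\psi(D)}\dd r\le2D\Big(1+\log\frac\s{f(D)}\Big).
\]
Together, these estimates give
\[
 \sum_{k<n}h_k\le\frac{T_\infty(\eps,D)}{1-5\eta}+\frac{2D}{\eta\s}\Big(1+\log\frac\s{f(D)}\Big).
\]
We have $T_\infty(\eps,D)\ge\frac12I(\eps,D)\to\infty$. So \eqref{cond:tail} and \eqref{Tsum} imply
\[
 \limsup_{D\to\infty}\ \sup_{N,d,\cc}\frac{T_\cc(\eps,D)}{T_\infty(\eps,D)}\le\frac{1+2\eta}{1-5\eta}.
\]
Conversely, for fixed $L\ge\eps$ we have $I(L,D)/I(\eps,D)\to1$, and Lemma \ref{lem:lower} gives
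\[
 \liminf_{D\to\infty}\ \inf_{N,d,\cc}\frac{T_\cc(\eps,D)}{T_\infty(\eps,D)}\ge1-\frac1\s\sup_{r\ge L}f(r).
\]
It remains to let $\eta\to0$ and $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}(ii)]
Take unit vectors with $e_1+e_2+e_3=0$, and let $x_i(t)=De_i/\sqrt3$ for $t\le0$. By uniqueness and symmetry, $x_i(t)=R(t)e_i$, and all delays with $i\ne j$ equal a common value $\tau(t)$. Until $R$ first vanishes, put $q:=R(t-\tau)/R(t)$. Then $d_x=\sqrt3R$, the observed distance is $r=R\sqrt{1+q+q^2}$, and \eqref{eq:0} becomes
\[
 -\dot R=f(r)\phi(q),\qquad\phi(q):=\frac{1+q/2}{\sqrt{1+q+q^2}}=\Big(1-\frac{3q^2}{4(1+q+q^2)}\Big)^{1/2}.
\]
Thus $R$ decreases, $q\ge1$ and $r\ge d_x$. On $[1,\infty)$ the function $\phi$ decreases strictly from $\sqrt3/2$ to $1/2$.

Fix $\eta\in(0,1/2)$ and $L\ge\eps$ such that $|f-\ell|\le\eta\ell$ on $[L,\infty)$, and let $D>2L$. While $d_x\ge L$, we have $-\dot R\ge\ell/4$. Consider a time with $L\le d_x\le D/2$. If $t-\tau<0$, then $q\ge2$. Otherwise
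\[
 (q-1)R\ge\frac{\ell\tau}4=\frac{\ell r}{4\cc}\ge\frac{\ell R}{4\cc}.
\]
In both cases $q\ge q_0:=1+\ell/(4\cc)$. Adding the times that $d_x$ spends in $[D/2,D]$ and in $[L,D/2]$, we obtain
\[
 T_\cc(\eps,D)\ge\frac1{\sqrt3(1+\eta)\ell}\Big(\frac{D/2}{\phi(1)}+\frac{D/2-L}{\phi(q_0)}\Big).
\]
On the other hand, $T_\infty(\eps,D)\sim2D/(3\ell)=D/(\sqrt3\,\ell\phi(1))$. Letting $D\to\infty$ and then $\eta\to0$ gives
\[
 \liminf_{D\to\infty}\frac{T_\cc(\eps,D)}{T_\infty(\eps,D)}\ge\frac12\Big(1+\frac{\phi(1)}{\phi(q_0)}\Big)>1.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{Atay} F.~M. Atay, \emph{On the duality between consensus problems and Markov processes, with application to delay systems}, arXiv:2512.22554.

\bibitem{CCP} C.~Cicolani, E.~Continelli and C.~Pignotti, \emph{First and second-order Cucker-Smale models with non-universal interaction, time delay and communication failures}, J. Dynam. Differential Equations (2025). Numbering as in arXiv:2407.06647.

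\bibitem{CP} E.~Continelli and C.~Pignotti, \emph{Consensus for Hegselmann-Krause type models with time variable time delays}, Math. Methods Appl. Sci. (2023), doi:10.1002/mma.9599.

\bibitem{Cotil} A.~Cotil, \emph{Flocking of the Cucker-Smale and Motsch-Tadmor models on general weighted digraphs via a probabilistic method}, arXiv:2202.04899.

\bibitem{Davis} M.~H.~A. Davis, \emph{Piecewise-deterministic Markov processes: a general class of non-diffusion stochastic models}, J. Roy. Statist. Soc. Ser. B \textbf{46} (1984), 353--388.

\bibitem{Has} J.~Haskovec, \emph{Well posedness and asymptotic consensus in the Hegselmann-Krause model with finite speed of information propagation}, Proc. Amer. Math. Soc. \textbf{149} (2021), 3425--3437.

\bibitem{HRC} J.~Haskovec and M.~Rodriguez Cartabia, \emph{Optimal condition for asymptotic consensus in the Hegselmann-Krause model with finite speed of information propagation}, arXiv:2303.07140.

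\bibitem{HRC26} J.~Haskovec and M.~Rodriguez Cartabia, \emph{Flocking with finite communication speed: a Doppler-inspired Lyapunov approach}, arXiv:2610.33170.

\bibitem{HK} R.~Hegselmann and U.~Krause, \emph{Opinion dynamics and bounded confidence: models, analysis, and simulation}, J. Artif. Soc. Soc. Simul. \textbf{5} (2002), no.~3.

\bibitem{MT} S.~Motsch and E.~Tadmor, \emph{Heterophilious dynamics enhances consensus}, SIAM Rev. \textbf{56} (2014), 577--621.

\bibitem{PC} A.~V. Proskurnikov and G.~C. Calafiore, \emph{Delay robustness of consensus algorithms: continuous-time theory}, IEEE Trans. Automat. Control \textbf{68} (2023), 5301--5316.

\bibitem{RC} M.~Rodriguez Cartabia, \emph{Cucker-Smale model with time delay}, Discrete Contin. Dyn. Syst. \textbf{42} (2022).

\end{thebibliography}

\end{document}
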